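\documentclass[a4paper,onecolumn,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage[a4paper,total={160mm,250mm}]{geometry}
\usepackage[skip=2.5mm,indent=5mm]{parskip}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\he}{\hat{\mathbf{e}}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Pf}{P_{\mathrm{fail}}}

\begin{document}

\title{The Exact Error-Correcting Radius of a Renormalisation Decoder for Kitaev's Toric Code}
\author{Claude}
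\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Renormalisation decoders for Kitaev's toric code run in logarithmic parallel time, but they can be defeated by errors much lighter than the minimum distance $d$. Rozendaal and Z\'emor introduced a deterministic hard-decision decoder of this kind for $d=2^k$. They placed its error-correcting radius between $\Omega(d^{\,\log_2(6/5)})$ and $O(d^{1/2})$, and conjectured that the second order of magnitude is the right one. We prove this conjecture and determine the radius of their decoder exactly: for every $k\geq 1$, the lightest wrongly decoded error has weight $\sqrt{d/2}$ if $k$ is odd and $\lceil \frac34\sqrt d\,\rceil$ if $k$ is even. We also prove that, with perfect syndrome measurements, this decoder has a positive threshold on the bit-flip channel, and that its failure probability is $\exp(-\Theta(\sqrt d))$ for every fixed, sufficiently small, positive error rate.
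\end{abstract}

\section{Introduction}
\label{sec:introduction}

A long quantum computation is only possible if errors are removed as quickly as they appear. Kitaev's toric code \cite{K03,DKLP02} is a leading candidate for this task, because each of its parity checks involves just four neighbouring qubits of a two-dimensional array. The protection it gives in practice depends on the classical algorithm that turns the measured syndrome into a correction.

Minimum weight perfect matching \cite{DKLP02} and the union-find decoder \cite{DN21} both correct every error whose weight is less than half the minimum distance $d$. The renormalisation decoders of Duclos-Cianci and Poulin \cite{DP10a,DP10b} are designed for parallel speed. They use local operations to replace the decoding problem by a problem on a torus of half the side length, and so finish after $\log_2 d$ rounds.

Decoders that take irrevocable decisions scale by scale tend to be vulnerable to errors shaped like Cantor sets. For a decoder that greedily pairs nearby syndrome vertices, Wootton \cite{W15} found that the lightest failures have weight of order $d^{\,\log_3 2}$. Balasubramanian, Davydova and Lake \cite{BDL24} studied light failures of a hierarchical automaton. Such decoders may still have a threshold against random errors. This is usually proved by sorting the error into well-separated clusters of increasing size \cite{H04,BH13,YLY26}, a method which bounds the failure probability from above but does not in general identify its rate of decay.

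The worst-case study of renormalisation decoders was initiated by Rozendaal and Z\'emor \cite{RZ23}. They defined a deterministic hard-decision decoder for $d=2^k$ and considered its \emph{error-correcting radius} $\omega$, the largest weight up to which all errors are corrected. Their main theorem is the bound $\omega\geq\frac56 d^{\,\log_2(6/5)}-1$, where $\log_2(6/5)\simeq 0.263$. They also built a wrongly decoded error of weight $\Theta(d^{1/2})$, and showed that it is optimal among errors confined to one line of the torus. They conjectured that $\omega$ is of order $d^{1/2}$, while pointing out that lighter two-dimensional failures exist. We are not aware of any later improvement of their bounds.

In this paper we prove the conjecture by computing the radius of their decoder. For every $k\geq1$ and $d=2^k$, we show that
\[
\omega+1=\begin{cases}\sqrt{d/2} & \text{if $k$ is odd,}\\[1mm] \big\lceil \tfrac34\sqrt d\,\big\rceil & \text{if $k$ is even.}\end{cases}
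\]
For $d=512$, for example, the bounds of \cite{RZ23} give $4\leq\omega\leq 23$, and the true value is $15$. From \cite{RZ23} we take the idea of splitting the error into paths and cycles and following them through the stages of the decoder. The new ingredient is a two-parameter family of cost functions on paths, based on the $\ell_\infty$ norm, with parameters that change from one stage to the next.

The same estimates determine the behaviour of the decoder under weak random noise. With perfect syndrome measurements, on a bit-flip channel of parameter $0<p\leq 10^{-6}$, we show that the failure probability lies between $(p/2)^{\omega+1}$ and $2d^2(5000p)^{\omega+1}$. The range of $p$ does not depend on $d$.

Section~\ref{sec:toric code} fixes notation for the toric code. Section~\ref{sec:decoder} recalls the decoder and puts it in a form suited to our analysis. Section~\ref{sec:adversarial} determines the error-correcting radius. Section~\ref{sec:bit-flip} treats the bit-flip channel, and Section~\ref{sec:conclusion} lists some remaining questions.

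\section{Kitaev's toric quantum code}
\label{sec:toric code}

\subsection{The toric code}

We view $\Z^2$ as a square grid, which we call the \emph{plane}, with the first coordinate increasing to the right and the second increasing downwards. For $i\geq0$, let $\bT_i=(V_i,E_i)$ be the quotient of the plane by $2^i\Z^2$. It has $4^i$ vertices and $2\cdot4^i$ edges. In particular $\bT_1$ has double edges, and $\bT_0$ consists of one vertex and two loops. Sets of vertices or edges are identified with their characteristic vectors over $\F_2$.

Fix $k\geq1$. The toric code on $\bT_k$ has one qubit per edge. It is the CSS code whose parity-check matrices $\bH_X$ and $\bH_Z$ are the vertex-edge and face-edge incidence matrices of $\bT_k$. Its parameters are $[[2d^2,2,d]]$, with $d=2^k$.

\subsection{Decoding the toric code}

By self-duality of the tiling, it is enough to consider one of the two types of Pauli errors. An error is then a vector $\e\in\F_2^{E_k}$, of Hamming weight $\wt(\e)$. Its syndrome $\sigma(\e)=\bH_X\e^\intercal$ is the set of vertices that meet an odd number of its edges. Throughout the paper the syndrome is known exactly.

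A decoder computes from $\sigma(\e)$ a vector $\he$ with the same syndrome. The error is \emph{correctly decoded} if the cycle $\e+\he$ is a sum of faces, and \emph{wrongly decoded} otherwise. Two errors that differ by a sum of faces are called \emph{equivalent}, and they lead to the same outcome. We shall use the standard test for triviality: a cycle is a sum of faces if and only if it has an even number of edges passing from column $d-1$ to column $d\equiv0$, and an even number passing from row $d-1$ to row $d\equiv 0$.

\section{The renormalisation decoder}
\label{sec:decoder}

\subsection{Description of the decoder}

\textbf{Cells.} A face of the plane, or of $\bT_i$ with $i\geq1$, is an \emph{$A$ cell} if both coordinates of its top-left corner are even, and a \emph{$D$ cell} if both are odd. Every vertex belongs to exactly one $A$ cell and exactly one $D$ cell. Every edge is a side of exactly one cell, of type $A$ or $D$. See Figure~\ref{fig:cells}.

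\textbf{Reduction procedure.} Given a syndrome $S_i\subset V_i$ with $i\geq1$, the decoder of \cite[Algorithms 1 and 2]{RZ23} performs three steps.
\begin{enumerate}
\item Whenever two syndrome vertices are opposite corners of a $D$ cell, they are paired along two sides of that cell and removed from the syndrome.
\item Whenever two remaining syndrome vertices are the ends of a side of a $D$ cell, they are paired along that side and removed from the syndrome.
\item Every remaining syndrome vertex is moved to the top-left corner of its $A$ cell, along sides of that cell.
\end{enumerate}
In \cite{RZ23}, step 2 is phrased in terms of the two other types of faces, called $B$ and $C$. It uses the horizontal sides of the former and the vertical sides of the latter, and these are exactly the sides of the $D$ cells.

Let $\he_i\in\F_2^{E_i}$ be the sum of the paths used in the three steps. The vertices of $S_i+\sigma(\he_i)$ have even coordinates, and halving these coordinates gives the next syndrome $S_{i-1}\subset V_{i-1}$. The decoder starts from $S_k=\sigma(\e)$, runs the procedure for $i=k,\dots,1$, and returns
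\[
\he=\sum_{i=1}^k\iota^{k-i}(\he_i).
\]
Here $\iota:\F_2^{E_{i-1}}\to\F_2^{E_i}$ is the dilation by a factor $2$, which turns each edge into a straight path of length $2$.

We call \emph{survivors} the vertices of $S_i$ that are not paired in steps 1 and 2.

\begin{lemma}
\label{lem:survivor}
A $D$ cell contains at most one survivor. The sides of a $D$ cell that are used in steps 1 and 2 depend only on the syndrome in that cell.
\end{lemma}

\begin{proof}
Two distinct corners of a cell are opposite or adjacent, so they cannot both remain after steps 1 and 2. The second claim holds because distinct $D$ cells have no vertex in common.
\end{proof}

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[x=0.9cm,y=-0.9cm]
\foreach \x in {0,2,4,6}{\foreach \y in {0,2}{
  \fill[black!15] (\x,\y) rectangle (\x+1,\y+1);
  \node at (\x+0.5,\y+0.5) {$A$};}}
\foreach \x in {1,3,5}{\node at (\x+0.5,1.5) {$D$};}
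\foreach \x in {0,...,7}{\draw[black!50] (\x,0) -- (\x,3);}
\foreach \y in {0,...,3}{\draw[black!50] (0,\y) -- (7,\y);}
\draw[line width=0.9mm] (1,1) -- (3,1);
\draw[line width=0.9mm] (4,2) -- (6,2);
\draw[line width=0.6mm,dashed] (3,1) -- (3,2) -- (4,2);
\fill (1,1) circle (3pt); \fill (3,1) circle (3pt);
\fill (4,2) circle (3pt); \fill (6,2) circle (3pt);
\end{tikzpicture}
\caption{The cells, and an error of weight $4$ (thick edges). Its two middle syndrome vertices are paired along the dashed path, and the two outer ones are survivors. Contracting the $A$ cells leaves a single path of displacement $(3,1)$.}
\label{fig:cells}
\end{figure}

\subsection{Intermediate errors}

Let $\pi(x,y)=(\lfloor x/2\rfloor,\lfloor y/2\rfloor)$. This map contracts each $A$ cell of the plane to a vertex and sends each side of a $D$ cell to an edge. Since $\pi(v+2u)=\pi(v)+u$, it induces a map from $\bT_i$ to $\bT_{i-1}$ that takes walks to walks. We extend it linearly to vertex vectors and edge vectors, the sides of $A$ cells being sent to $\mathbf 0$. Checking on a single edge gives $\sigma\pi=\pi\sigma$ and $\pi\iota=\mathrm{id}$.

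We define the \emph{intermediate errors} $\e_i\in\F_2^{E_i}$ by
\begin{equation}
\label{eq:intermediate}
\e_k=\e,\qquad \e_{i-1}=\pi(\e_i+\he_i).
\end{equation}
The edges used in step 3 do not contribute to $\e_{i-1}$, since $\pi$ contracts them.

\begin{lemma}
\label{lem:intermediate}
For $0\leq i\leq k$ we have $\sigma(\e_i)=S_i$. The error $\e$ is wrongly decoded if and only if $\e_0\neq\mathbf 0$.
\end{lemma}

\begin{proof}
If $\sigma(\e_i)=S_i$, then $\sigma(\e_{i-1})=\pi(S_i+\sigma(\he_i))=S_{i-1}$, which proves the first claim by induction. Next, $\pi\iota=\mathrm{id}$ gives
\[
\e_0=\pi^k(\e)+\sum_{i=1}^k\pi^i(\he_i)=\pi^k(\e+\he).
\]
The map $\pi^k$ sends the edges passing from column $d-1$ to column $d$ to one loop of $\bT_0$, and the edges passing from row $d-1$ to row $d$ to the other. It contracts all remaining edges. The second claim thus follows from the test for triviality.
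\end{proof}

In particular, for $k\geq2$, the error $\e$ is wrongly decoded on $\bT_k$ if and only if $\e_{k-1}$ is wrongly decoded on $\bT_{k-1}$. We say that $\e$ \emph{reduces to} any error equivalent to $\e_{k-1}$.

\section{Analysis over the adversarial channel}
\label{sec:adversarial}

Let $\omega_k$ be the largest integer such that all errors on $\bT_k$ of weight at most $\omega_k$ are correctly decoded. We shall express it through the sequence
\[
a_0=\tfrac34,\qquad a_1=1,\qquad a_{t+2}=2a_t\quad(t\geq0),
\]
whose first terms are $\frac34,1,\frac32,2,3,4,6,8,12$. Thus $a_k=\sqrt{d/2}$ for odd $k$, and $a_k=\frac34\sqrt d$ for even $k$.

\subsection{A wrongly decoded error pattern of weight \texorpdfstring{$\lceil a_k\rceil$}{a(k)}}
\label{subsec:pattern}

Our pattern is generated by the one-dimensional substitution of \cite[Section 5.1]{RZ23}, applied to a two-dimensional seed. The seed relies on a path between diagonal neighbours that reduces to a single edge. This gains one stage over the pattern of \cite{RZ23}, which has weight $a_{k+1}$ for $k\geq2$.

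\begin{proposition}
\label{prop:upper}
For every $k\geq1$, there is a wrongly decoded error $\vf^{(k)}$ on $\bT_k$ of weight $\lceil a_k\rceil$.
\end{proposition}

\begin{proof}
For $u,v\in\Z^2$, let $\langle u,v\rangle$ be the image on the torus of a shortest path from $u$ to $v$ in the plane. Any other walk from $u$ to $v$ in the plane gives an equivalent error. On $\bT_i$, we label the $D$ cell of a vertex $(x,y)$ by $(\lceil x/2\rceil,\lceil y/2\rceil)$, taken modulo $2^{i-1}$.

On $\bT_1$, let $\vf^{(1)}=\langle(0,0),(1,0)\rangle$. Step 2 adds the edge from $(1,0)$ to $(2,0)$ and completes a non-trivial cycle, so $\vf^{(1)}$ is wrongly decoded. Now consider the following errors, where a superscript $(i)$ indicates an error on $\bT_i$.
\[
\begin{array}{l|l|l}
\text{Error} & \text{$D$ cells of the endpoints} & \text{Reduces to}\\ \hline
\rule{0pt}{2.6ex}\vf^{(2)}=\langle(1,0),(2,1)\rangle & (1,0),(1,1) & \vf^{(1)}\\
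\vg^{(3)}=\langle(3,1),(5,2)\rangle & (2,1),(3,1) & \vf^{(2)}\\
\vg^{(4)}=\langle(7,3),(10,4)\rangle & (4,2),(5,2) & \vg^{(3)}\\
\vf^{(3)}=\langle(2,1),(3,1)\rangle+\langle(4,2),(5,2)\rangle & (1,1),(2,1),(2,1),(3,1) & \vf^{(2)}\\
\vf^{(4)}=\langle(7,3),(9,3)\rangle+\langle(10,4),(11,4)\rangle & (4,2),(5,2),(5,2),(6,2) & \vg^{(3)}\\
\vf^{(5)}=\langle(15,7),(17,7)\rangle+\langle(18,8),(20,8)\rangle & (8,4),(9,4),(9,4),(10,4) & \vg^{(4)}
\end{array}
\]
In the first three rows, both endpoints are survivors. In the last three rows, the two middle endpoints are paired and the two outer ones are survivors, as in Figure~\ref{fig:cells}. In every row, applying $\pi$ to the two survivors gives the last column. All these errors are therefore wrongly decoded. The weights of $\vf^{(1)},\dots,\vf^{(5)}$ are $1,2,2,3,4$, as required.

For $k\geq5$, we maintain the following property, which holds for $\vf^{(5)}$. The error $\vf^{(k)}$ is a sum of horizontal segments whose ranges of abscissae are pairwise disjoint subintervals of $[1,2^k-1]$. These segments all have length $2$ if $k$ is odd, and all have length $3$ if $k$ is even. We obtain $\vf^{(k+1)}$ by the substitutions
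\begin{align*}
[x,x+2]\times\{y\}&\ \longmapsto\ [2x+1,2x+4]\times\{2y\},\\
[x,x+3]\times\{y\}&\ \longmapsto\ \big([2x+1,2x+3]\cup[2x+4,2x+6]\big)\times\{2y\},
\end{align*}
which preserve the property.

The labels of the $D$ cells of the new endpoints have abscissae $x+1,x+2$ in the first case, and $x+1,x+2,x+2,x+3$ in the second. They lie in the range of the original segment, so endpoints coming from different segments never share a $D$ cell. The only pairings are thus those that fill the gaps $[2x+3,2x+4]\times\{2y\}$, and $\pi$ then gives back the original segments. Hence $\vf^{(k+1)}$ reduces to $\vf^{(k)}$ and is wrongly decoded. The weight is multiplied alternately by $\frac32$ and $\frac43$, so $\wt(\vf^{(k)})=a_k$ for all $k\geq5$.
\end{proof}

\subsection{The exact value of the error-correcting radius}
\label{subsec:lower}

Our main result is that no lighter error is wrongly decoded.

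\begin{theorem}
\label{thm:radius}
For every $k\geq1$, we have $\omega_k=\lceil a_k\rceil-1$. In other words, with $d=2^k$, the smallest weight of a wrongly decoded error is $\sqrt{d/2}$ if $k$ is odd and $\lceil\frac34\sqrt d\,\rceil$ if $k$ is even.
\end{theorem}

We first decompose the intermediate errors into walks, adapting the induced partitions of \cite[Section 5.3]{RZ23}. We then bound the number of original error edges needed to produce a walk of a given shape.

\textbf{Strands.} For $i=k,\dots,0$, we construct a finite family of walks on $\bT_i$, called the \emph{strands of level $i$}. A strand is \emph{open} if its two endpoints are distinct, and \emph{closed} otherwise. A closed strand may consist of a single vertex. The family will have two properties:
\begin{itemize}
\item the edges of the strands, counted with multiplicity, add up to $\e_i$ modulo $2$;
\item the endpoints of the open strands are pairwise distinct.
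\end{itemize}
By Lemma~\ref{lem:intermediate}, these endpoints are then exactly the vertices of $S_i$. All arbitrary choices below are made according to some fixed rule.

At level $k$, we partition $\e$ into non-empty trails, that is, walks without repeated edges. As long as there is a vertex of odd degree, we remove a maximal trail starting there, which necessarily ends at another vertex of odd degree. What remains has even degrees and splits into closed trails.

Suppose that the strands of level $i\geq1$ have been constructed. We call \emph{$D$-links} the paths along which syndrome vertices are paired in steps 1 and 2. In each $A$ cell, we group the survivors into pairs, leaving at most one alone, and we join each pair by a path along the sides of the cell. We call these paths \emph{$A$-links}.

Every vertex of $S_i$ is an endpoint of exactly one open strand and of at most one link. The open strands and the links therefore assemble into maximal alternating sequences, which we call \emph{chains}. A chain is either cyclic, or it begins and ends with a strand, and then its two extremities are unlinked survivors.

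The strands of level $i-1$ are the images under $\pi$ of the chains and of the closed strands of level $i$. Their edges add up to $\e_{i-1}$ by \eqref{eq:intermediate}, because $\pi$ contracts the $A$-links as well as the edges of step 3. Each $A$ cell contains at most one unlinked survivor, so the non-cyclic chains give open strands with pairwise distinct endpoints. All the other new strands are closed. This completes the construction.

The strands of level $i$ that make up a strand $W$ of level $i-1$ are its \emph{parents}. They are either the open strands of a chain or a single closed strand. Iterating, we obtain the \emph{ancestors} of $W$, among which we count $W$ itself. The \emph{support} $F(W)\subset\e$ is the set of edges of the ancestors of $W$ of level $k$. It is the disjoint union of the supports of the parents of $W$, and distinct strands of the same level have disjoint supports.

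\textbf{Costs.} Lift a strand $W$ to the plane. Its \emph{displacement} $\Delta(W)\in\Z^2$ is the difference between the two endpoints of the lift, and its \emph{span} is $\ell(W)=\|\Delta(W)\|_\infty$. An open strand has span at least $1$. An open strand of span $1$ is \emph{straight} if its displacement is $(\pm1,0)$ or $(0,\pm1)$, and \emph{diagonal} otherwise.

A pair $(a,b)$ of positive real numbers is \emph{admissible} if
\begin{equation}
\label{eq:admissible}
4a\leq3b\qquad\text{and}\qquad 2b\leq3a.
\end{equation}
Replacing $(a,b)$ by $(b,2a)$ exchanges these two inequalities, so it preserves admissibility. Since $(a_0,a_1)$ is admissible, so is every pair $(a_t,a_{t+1})$. For an admissible pair, the \emph{cost} $c_{a,b}(W)$ is defined by the first row of the following table. The second row is given for later use.
\[
\begin{array}{c|cccc|c}
W & \text{straight} & \text{diagonal} & \text{open, span }2 & \text{open, span }\ell\geq3 & \text{closed, span }\ell\\ \hline
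\rule{0pt}{2.4ex}c_{a,b}(W) & b & 2a & 2b & a(\ell+1) & a\ell\\
c_{b,2a}(W) & 2a & 2b & 4a & b(\ell+1) & b\ell
\end{array}
\]
As $b\leq2a\leq2b\leq4a$, the costs of open strands increase from left to right.

\textbf{The cells of a chain.} Consider a chain of level $i$, with successive strands $W_1,\dots,W_r$ and image $W$, and lift it to the plane starting with $W_1$. For $1\leq j<r$, let $Q_j$ be the cell of the plane that carries the link following $W_j$. If the chain is not cyclic, let $Q_0$ and $Q_r$ be the $A$ cells of its two extremities. If it is cyclic, let $Q_r$ be the cell that carries the link following $W_r$, and let $Q_0$ be the cell of the same type that contains the first vertex of $W_1$.

In both cases $W_j$ runs from a vertex of $Q_{j-1}$ to a vertex of $Q_j$. An endpoint of $W_j$ is a survivor exactly when the corresponding cell is of type $A$. Moreover, $Q_r$ is the translate of $Q_0$ by $2\Delta(W)$. For a non-cyclic chain, this is because the $A$ cell of a vertex $v$ has top-left corner $2\pi(v)$. For a cyclic chain, it follows from $\pi(v+2u)=\pi(v)+u$.

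Choose a coordinate in which $\Delta(W)$ has absolute value $\ell(W)$. Let $z_j$ be this coordinate of the top-left corner of $Q_j$, and set $m_j=|z_j-z_{j-1}|$. The integer $z_j$ is even for an $A$ cell and odd for a $D$ cell, and the vertices of $Q_j$ have coordinate $z_j$ or $z_j+1$. Therefore
\begin{equation}
\label{eq:m}
\sum_{j=1}^r m_j\geq2\ell(W)\qquad\text{and}\qquad \ell(W_j)\geq m_j-1 .
\end{equation}

\begin{lemma}
\label{lem:one strand}
Let $(a,b)$ be admissible. With the notation above, for $1\leq j\leq r$,
\begin{enumerate}
\item[(i)] $c_{a,b}(W_j)\geq\frac b2 m_j$;
\item[(ii)] $c_{a,b}(W_j)\geq\frac b2(m_j+1)$ if exactly one of $Q_{j-1}$ and $Q_j$ is an $A$ cell;
\item[(iii)] $c_{a,b}(W_j)\geq a\,m_j$ if both are $A$ cells.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $c=c_{a,b}(W_j)$ and $m=m_j$. Since $a\geq b/2$, the table shows that $c\geq\frac b2(\ell(W_j)+1)$, and (i) follows from \eqref{eq:m}. Note also that if $m\geq4$, then $\ell(W_j)\geq3$, and so $c=a(\ell(W_j)+1)\geq am$.

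In case (ii), $m$ is odd. If $m=1$, we use $c\geq b$. If $m=3$, then $\ell(W_j)\geq2$ and so $c\geq2b$. If $m\geq5$, then $c\geq am\geq\frac23bm\geq\frac b2(m+1)$.

In case (iii), $m$ is even, and only $m=2$ remains to be treated. The endpoints of the lift of $W_j$ then lie in distinct $A$ cells. They also lie in distinct $D$ cells by Lemma~\ref{lem:survivor}, since they represent two distinct survivors. As every edge is a side of an $A$ cell or of a $D$ cell, they are not adjacent in the plane. Hence $W_j$ is not straight, and $c\geq2a$.
\end{proof}

The next lemma compares the costs at two consecutive levels.

\begin{lemma}
\label{lem:growth}
Let $(a,b)$ be admissible, and let $W$ be a strand of level less than $k$, with parents $W_1,\dots,W_r$. Then
\[
\sum_{j=1}^r c_{a,b}(W_j)\geq c_{b,2a}(W).
\]
\end{lemma}

\begin{proof}
Let $\Sigma$ denote the left-hand side and let $\ell=\ell(W)$.

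Case 1: $W$ is closed. If its parent is a closed strand, that strand has span $2\ell$, and $\Sigma=2a\ell\geq b\ell$. If $W$ is the image of a cyclic chain, then Lemma~\ref{lem:one strand}(i) and \eqref{eq:m} give $\Sigma\geq\frac b2\sum_j m_j\geq b\ell$.

Case 2: $W$ is open and not diagonal. For real $x\geq0$, set
\[
\varphi(x)=\min\{2ax,\ b(x+1)\}.
\]
This function is increasing and concave, with $\varphi(0)=0$. It is therefore subadditive.

The strand $W$ is the image of a non-cyclic chain. Cut this chain at its $A$-links. Each piece is a sequence $W_{s+1},\dots,W_{s'}$ such that $Q_s$ and $Q_{s'}$ are $A$ cells and all the cells in between are $D$ cells. Write $m_{s+1}+\dots+m_{s'}=2x$. If the piece has a single strand, its cost is at least $2ax$ by Lemma~\ref{lem:one strand}(iii). Otherwise, we apply (ii) to its first and last strands and (i) to the others, and find that its total cost is at least $bx+b$. Either way, the piece costs at least $\varphi(x)$. Summing over the pieces and using \eqref{eq:m}, we obtain
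\[
\Sigma\geq\varphi\Big(\frac12\sum_{j=1}^r m_j\Big)\geq\varphi(\ell).
\]
We now evaluate $\varphi(\ell)$ using \eqref{eq:admissible}. We have $\varphi(1)=2a$ since $a\leq b$, and $\varphi(2)=4a$ since $4a\leq3b$. For $\ell\geq3$ we have $b(\ell+1)\leq\frac32a\cdot\frac43\ell=2a\ell$, so $\varphi(\ell)=b(\ell+1)$. In each case $\varphi(\ell)=c_{b,2a}(W)$.

Case 3: $W$ is diagonal. We must show that $\Sigma\geq2b$. This holds if $r\geq2$, since every open strand costs at least $b$. If $r=1$, the lift of $W_1$ joins two $A$ cells that differ by a translation $(\pm2,\pm2)$. Exactly one pair of vertices, one from each of these cells, is at $\ell_\infty$ distance less than $2$. It is formed by two opposite corners of the $D$ cell lying between them. By Lemma~\ref{lem:survivor}, these corners are not both survivors. Hence $\ell(W_1)\geq2$, and $\Sigma\geq2b$.
\end{proof}

\begin{lemma}
\label{lem:support}
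For $0\leq t\leq k$, every strand $W$ of level $k-t$ satisfies $|F(W)|\geq c_{a_t,a_{t+1}}(W)$. In particular:
\begin{enumerate}
\item[(i)] every open strand of level $k-t$ has a support of size at least $a_{t+1}$;
\item[(ii)] if $\e$ is wrongly decoded, then some strand of level $0$ has a support of size at least $a_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t=0$, the strand $W$ is a trail, so $|F(W)|\geq\|\Delta(W)\|_1$. In the five columns of the table, this norm is at least $1$, $2$, $2$, $\ell$ and $\ell$ respectively. The corresponding costs for $(a_0,a_1)=(\frac34,1)$ are $1$, $\frac32$, $2$, $\frac34(\ell+1)$ and $\frac34\ell$. Since $\frac34(\ell+1)\leq\ell$ for $\ell\geq3$, the inequality holds.

Assume that it holds for some $t<k$, and let $W$ be a strand of level $k-t-1$, with parents $W_1,\dots,W_r$. Lemma~\ref{lem:growth} gives
\[
|F(W)|=\sum_{j=1}^r|F(W_j)|\geq\sum_{j=1}^r c_{a_t,a_{t+1}}(W_j)\geq c_{a_{t+1},2a_t}(W)=c_{a_{t+1},a_{t+2}}(W),
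\]
which completes the induction.

Claim (i) holds because $c_{a,b}\geq b$ on open strands. If $\e$ is wrongly decoded, then $\e_0\neq\mathbf 0$ by Lemma~\ref{lem:intermediate}. Some strand of level $0$ therefore traverses one of the two loops of $\bT_0$ an odd number of times. This strand is closed and its displacement has an odd coordinate, so its span is at least $1$ and its cost is at least $a_k$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
Supports are subsets of the error, so by Lemma~\ref{lem:support}(ii) every wrongly decoded error has weight at least $\lceil a_k\rceil$. By Proposition~\ref{prop:upper}, this weight is attained.
\end{proof}

\section{Analysis over the bit-flip channel}
\label{sec:bit-flip}

Suppose now that each edge of $\bT_k$ belongs to $\e$ independently with probability $p$, and let $\Pf(k,p)$ be the probability that $\e$ is wrongly decoded. For fixed $k$, Theorem~\ref{thm:radius} gives the order of vanishing of $\Pf(k,p)$ at $p=0$. The radius alone says little when $p$ is fixed and $k$ grows, since a typical error then has weight of order $d^2$. In \cite{RZ23} this regime was studied by simulation. The following bounds are uniform in $k$.

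\begin{theorem}
\label{thm:bit-flip}
Let $k\geq1$, $d=2^k$, $N=\omega_k+1=\lceil a_k\rceil$ and $K=5000$.
\begin{enumerate}
\item[(i)] If $0<p<1/K$, then $\Pf(k,p)\leq d^2\,\dfrac{(Kp)^N}{1-Kp}$.
\item[(ii)] If $0<p\leq10^{-6}$, then $\Pf(k,p)\geq(p/2)^N$.
\end{enumerate}
In particular, the decoder has a threshold of at least $1/K$, and for every fixed $0<p\leq10^{-6}$ we have $\Pf(k,p)=\exp(-\Theta(\sqrt d))$ as $k\to\infty$.
\end{theorem}

The upper bound is a counting argument in the spirit of the path counting of \cite{DKLP02}. The support of a strand need not be connected, and may have gaps at every scale. Lemma~\ref{lem:support} shows, however, that large gaps are few, and this is enough to keep the number of supports exponential in their size.

\textbf{Unfolding a strand.} The ancestors of level $k$ of a strand $W$ can be oriented and listed as trails $X_1,\dots,X_h$, with $X_j$ running from $u_j$ to $v_j$, in such a way that:
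\begin{itemize}
\item for each $j<h$ there is an integer $t_j\geq0$ such that $\pi^{t_j}(v_j)$ and $\pi^{t_j}(u_{j+1})$ are the two ends of a link of level $k-t_j$;
\item if $W$ is open and of level $k-t$, then it runs from $\pi^t(u_1)$ to $\pi^t(v_h)$.
\end{itemize}
The list is built recursively. A strand of level $k$ is its own list, and a strand with a closed parent inherits the list of that parent. For the image of a chain of level $k-t$, we concatenate the lists of the parents in the order and direction of the chain, and set $t_j=t$ at each new junction. The last link of a cyclic chain is ignored.

We call $u_1$ a \emph{root} of $W$. The list may be reversed, so each endpoint of an open strand of level $k-t$ is the image of a root under $\pi^t$. For $u\in V_k$ and $w\geq1$, let $\cF(u,w)$ be the family of all sets of $w$ edges of $\bT_k$ that occur, for some error and at some level, as the support of a strand with root $u$.

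\begin{lemma}
\label{lem:count}
For all $u\in V_k$ and $w\geq1$, we have $|\cF(u,w)|\leq K^w$.
\end{lemma}

\begin{proof}
Unfold a strand $W$ with root $u$ and support of size $w$. Let $s\geq1$ and suppose that $t_j\geq s$ for some $j$. The junctions with $t_j\geq s$ then cut the list into the lists of the ancestors of $W$ of level $k-s$. There are at least two such ancestors, so they are all open. Their supports are disjoint, so by Lemma~\ref{lem:support}(i) there are at most $w/a_{s+1}$ of them. Since
\begin{equation}
\label{eq:sum}
\sum_{s\geq0}\frac1{a_{s+1}}=2\Big(1+\frac23\Big)=\frac{10}3,
\end{equation}
it follows that
\begin{equation}
\label{eq:gaps}
\sum_{j=1}^{h-1}t_j=\sum_{s\geq1}|\{j:t_j\geq s\}|\leq\sum_{s\geq1}\frac w{a_{s+1}}=\frac73w .
\end{equation}

Starting from $u$, we describe the $w$ edges of $X_1,\dots,X_h$ in order. For each edge we record its direction, which leaves $4$ choices. Between two consecutive edges we record a symbol. It is a blank if the edges belong to the same trail. Otherwise it specifies $t=t_j$ and the jump from $v_j$ to $u_{j+1}$. The vertex $\pi^t(u_{j+1})$ is one of the at most $6$ other vertices of the $A$ cell and the $D$ cell of $\pi^t(v_j)$, and each of these has $4^t$ preimages under $\pi^t$. Hence $6\cdot4^t$ symbols suffice for the jumps with a given value of $t$.

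Give mass $1$ to the blank and mass $6^{-t}$ to each symbol with value $t$. The total mass of the symbols is at most $1+6\sum_{t\geq0}(2/3)^t=19$. If the mass of a word is the product of the masses of its symbols, then the words of length $w-1$ have total mass at most $19^{w-1}$. By \eqref{eq:gaps}, every word that actually occurs has mass at least $6^{-7w/3}$. Therefore
\[
|\cF(u,w)|\leq4^w\cdot19^{w-1}\cdot6^{7w/3}\leq(76\cdot6^{7/3})^w\leq5000^w,
\]
where we used $6^{7/3}<65.5$.
\end{proof}

For the lower bound, we add the pattern $\vf=\vf^{(k)}$ of Proposition~\ref{prop:upper} to the random error. We write $S_i(\e)$ and $S_i(\vf)$ for the syndromes obtained when $\e$ and $\vf$ are decoded separately, and $\e_i$ and $\vf_i$ for the intermediate errors. For $1\leq i\leq k$, let $U_i\subset V_i$ be the set of vertices of the $D$ cells that meet $S_i(\vf)$. We say that $\e$ \emph{avoids} $\vf$ if $S_i(\e)\cap U_i=\emptyset$ for all $1\leq i\leq k$.

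\begin{lemma}
\label{lem:additive}
If $\e$ avoids $\vf$, then at least one of $\e$ and $\e+\vf$ is wrongly decoded.
\end{lemma}

\begin{proof}
We show by downward induction that $(\e+\vf)_i=\e_i+\vf_i$, the case $i=k$ being trivial. Suppose that this holds for some $i\geq1$. No $D$ cell meets both $S_i(\e)$ and $S_i(\vf)$. By Lemma~\ref{lem:survivor}, the correction made in steps 1 and 2 for $\e_i+\vf_i$ is thus the sum of the corrections made for $\e_i$ and for $\vf_i$. Since $\pi$ is linear and contracts the edges of step 3, the identity holds for $i-1$.

Finally, $\vf_0\neq\mathbf 0$, so $\e_0$ and $(\e+\vf)_0=\e_0+\vf_0$ cannot both vanish. We conclude by Lemma~\ref{lem:intermediate}.
\end{proof}

The next lemma uses Harris' inequality \cite{H60}: if $B_1,\dots,B_M$ are increasing events depending on finitely many independent bits, then the probability that none of them occurs is at least $\prod_j(1-\Pr[B_j])$.

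\begin{lemma}
\label{lem:avoid}
If $p\leq10^{-6}$, then $\e$ avoids $\vf$ with probability at least $2^{-N}$.
\end{lemma}

\begin{proof}
The error $\vf$ has weight $N$, so by Lemma~\ref{lem:support}(i) it has at most $N/a_{t+1}$ open strands of level $k-t$. Each has two endpoints and each cell has four vertices, so $|U_{k-t}|\leq8N/a_{t+1}$. By \eqref{eq:sum}, there are at most $\frac{80}3N\leq27N$ pairs $(t,v)$ with $0\leq t<k$ and $v\in U_{k-t}$.

For such a pair, let $B_{t,v}$ be the event that $\e$ contains a member of $\cF(u,w)$ for some $u$ with $\pi^t(u)=v$ and some $w\geq a_{t+1}$. This event is increasing. If $v\in S_{k-t}(\e)$, then $v$ is an endpoint of an open strand of level $k-t$, and Lemma~\ref{lem:support}(i) shows that $B_{t,v}$ occurs. Thus $\e$ avoids $\vf$ whenever none of the events $B_{t,v}$ occurs.

There are $4^t$ choices for $u$. Since $a_{t+1}\geq2^{t/2}$, every integer $w\geq a_{t+1}$ satisfies $4^t\leq w^4\leq16^{w-1}$. Using Lemma~\ref{lem:count} and $Kp\leq\frac1{200}$, we get
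\[
\Pr[B_{t,v}]\leq\sum_{w\geq a_{t+1}}4^t(Kp)^w\leq\sum_{w\geq1}\frac{16^{w-1}}{200^w}=\frac1{184}.
\]
By Harris' inequality, $\e$ avoids $\vf$ with probability at least $(1-\frac1{184})^{27N}\geq(1-\frac{27}{184})^N\geq2^{-N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bit-flip}]
By Lemma~\ref{lem:support}(ii), a wrongly decoded error contains a member of $\cF(u,w)$ for some $u\in V_k$ and some $w\geq N$. A given set of $w$ edges is contained in $\e$ with probability $p^w$. Lemma~\ref{lem:count} therefore gives $\Pf(k,p)\leq d^2\sum_{w\geq N}(Kp)^w$, which is (i).

Now let $0<p\leq10^{-6}$. Adding $\vf$ to an error changes $N$ coordinates, so it changes the probability of that error by a factor of at most $((1-p)/p)^N$. The probability that $\e+\vf$ is wrongly decoded is thus at most $((1-p)/p)^N\,\Pf(k,p)$. By Lemmas~\ref{lem:additive} and~\ref{lem:avoid},
\[
2^{-N}\leq\Big(1+\frac{(1-p)^N}{p^N}\Big)\Pf(k,p)\leq p^{-N}\,\Pf(k,p),
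\]
which is (ii). The last assertions follow because $N=\Theta(\sqrt d)$.
\end{proof}

\section{Concluding comments}
\label{sec:conclusion}

The proof of Theorem~\ref{thm:bit-flip}(i) does not use independence. It applies to any random error that contains each given set of $w$ edges with probability at most $p^w$. We have not tried to optimise the constants, and the bound $1/5000$ is far below the threshold of about $4.2\%$ observed in \cite{RZ23}. We do not know whether the decay $\exp(-\Theta(\sqrt d))$ persists all the way up to the true threshold.

Our results concern the hard-decision decoder of \cite{RZ23}. They do not cover the soft-decision decoders of \cite{DP10a,DP10b}, nor the variants with larger blocks or message-passing for which fractal failures are given in \cite[Section 6]{RZ23}. It would be interesting to know whether the radii of those decoders can also be computed from a family of costs with finitely many parameters.

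\end{document}
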